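# Minimax-Optimal Feedback-Based Optimization with Sub-Weibull Gradient Errors and Intermittent Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a feedback-based method can follow the optimizer of a time-varying strongly convex problem when gradients carry sub-Weibull errors and arrive at random times. We determine the smallest error radius that can be guaranteed with probability $1-\delta$, up to a factor depending only on the tail parameters. The upper bounds hold in every dimension. The matching lower bound holds for all randomized methods once the dimension exceeds a multiple of the condition number. For arbitrarily dependent errors, we sharpen the known bound for projected gradient descent and show that the result is optimal. For zero-mean errors with at most exponential tails, one algorithm is optimal at all confidence levels simultaneously. For heavier tails, the radius contains an unavoidable term that couples the confidence level with the condition number.

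## I. Introduction

Consider a system whose output $\mathcal M(x,w_t)$ depends on a controllable input $x\in\mathbb R^M$ and an unknown disturbance $w_t$. The goal is to keep the input close to

$$x_{*,t}=\arg\min_{x\in\mathcal X_t}f_t(x),\qquad f_t(x):=C_t(\mathcal M(x,w_t))+U_t(x),\tag{1}$$

where $C_t$ and $U_t$ are output and input costs. A feedback-based controller uses output measurements, and possibly learned costs, to form an estimate $g_t$ of $\nabla f_t(x_{t-1})$. The estimate is available only when a Bernoulli($p$) variable $v_t$ equals one. Ospina, Bastianello and Dall'Anese [1] analyzed the update

$$x_t=\mathrm{proj}_{\mathcal X_t}[x_{t-1}-v_t\alpha g_t].\tag{2}$$

Let $f_t$ be $\mu$-strongly convex and $L$-smooth, with $\kappa:=L/\mu$. Suppose that $x_{*,t}$ moves by at most $\phi$ per step and that the norm of the gradient error is sub-Weibull with parameters $(\theta_b,\nu)$. Write $d_t:=\|x_t-x_{*,t}\|$. For $\alpha=1/L$, the main theorem of [1] gives, with probability $1-\delta$,

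$$d_t\le C\log^{\max\{1,\theta_b\}}(2/\delta)\Big(\eta(t)d_0+\frac{\kappa\phi}{p}+\frac{\nu}{\mu}\Big),\tag{3}$$

where $\eta(t)\to0$. We replace (3) with the optimal radius, in a model that also allows a zero-mean error component.

***Prior works.*** Feedback-based optimization is surveyed in [2]. Sub-Weibull errors [3] were used for tracking in [1], [4]–[6]. Those analyses control the norm of the error and therefore do not exploit cancellation.

For zero-mean sub-Gaussian errors of scale $\sigma$ and $p=1$, Cutler, Drusvyatskiy and Harchaoui [7] obtained a radius of order $(\kappa\phi+(\sigma^2\phi/\mu^2)^{1/3})\sqrt{\log(1/\delta)}$, also allowing random drift. Time-resolved sub-Gaussian bounds appear in [8]. Minimax rates are known for the time-averaged squared error, at a fixed confidence level [9] or in expectation [10]. These results do not cover missing measurements or identify the optimal dependence on $\delta$. Without errors or losses, [11] shows that $\kappa\phi$ is tight for gradient descent and gives a general lower bound of order $\sqrt\kappa\,\phi$. Heavy tails have been treated by clipping in static [12] and drifting [13] problems, and in terms of dynamic regret [14].

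Several ingredients below are borrowed. The distinction between estimators that know $\delta$ and those that do not comes from [15]. We use mirror descent [16] with a polynomial mirror map as in [17], and a drift argument in the style of [18]. The hard instances build on maxima of coordinates [16], smoothing [19], and the exponential shifts of [20].

***Contributions.*** *C1)* For (2), we remove the logarithm multiplying $\kappa\phi/p$ in (3), reduce the exponent on the error term to $\theta_b$, and obtain an exponentially decaying transient. *C2)* We prove a five-term radius for errors having both an arbitrary and a zero-mean component. *C3)* If the zero-mean component is sub-exponential or lighter, one algorithm attains this radius for all $\delta$ at once. *C4)* We prove a matching lower bound with deterministic costs.

Section II collects standard tools. Section III gives the algorithms and their guarantees, Section IV gives the lower bound, and Section V concludes. Proofs are in the Appendix.

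***Notation.*** We write $a_+:=\max\{a,0\}$, $\|X\|_k:=(\mathbb E|X|^k)^{1/k}$ and $0^0:=1$. The $j$th basis vector is $\mathsf e_j$. Constants $C,c>0$ depend only on the tail parameters and may change between occurrences.

## II. Preliminaries

**Definition 1** (Sub-Weibull variable [3]). We write $X\sim\mathrm{subW}(\theta,\nu)$ if $\|X\|_k\le\nu k^\theta$ for all $k\ge1$.

**Proposition 1** (Gradient steps [21], [22]). Let $\mathcal X$ be closed and convex.

(a) If $f$ is $\mu$-strongly convex and $L$-smooth, then $x\mapsto x-\alpha\nabla f(x)$ is Lipschitz with constant $\max\{|1-\alpha\mu|,|1-\alpha L|\}$. The minimizer of $f$ on $\mathcal X$ is a fixed point of $x\mapsto\mathrm{proj}_{\mathcal X}[x-\alpha\nabla f(x)]$.

(b) Let $H$ be convex and differentiable, and set $D(x',x):=H(x')-H(x)-\langle\nabla H(x),x'-x\rangle$. If $x^+$ minimizes $\langle g,\cdot\rangle+D(\cdot,x)$ on $\mathcal X$, then for all $x'\in\mathcal X$,
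$$D(x',x^+)\le D(x',x)-D(x^+,x)+\langle g,x'-x^+\rangle.$$

**Proposition 2** (Smoothed maximum [19]). Let $\mathcal A$ be a finite family of affine functions $a$, each with a width $\epsilon_a>0$. Maximizing over probability vectors $\lambda$, define
$$\mathrm{smax}_{\mathcal A}(x):=\max_\lambda\sum_a\big(\lambda_aa(x)-\epsilon_a\lambda_a^2/2\big).$$
The maximizer is $\lambda_a=(a(x)-\eta)_+/\epsilon_a$, where the *level* $\eta$ makes the weights sum to one. In particular, $\eta\ge a(x)-\epsilon_a$ for every $a$. The function is convex, has gradient $\sum_a\lambda_a\nabla a$, and is smooth with constant $\|\sum_a\nabla a\nabla a^\top/\epsilon_a\|$.

**Proposition 3** (Probability inequalities [23]–[25]). Let $s>0$.

(a) A binomial variable with mean $n$ is below $n-\sqrt{2ns}$ with probability at most $e^{-s}$.

(b) If $\log\mathbb Ee^{\lambda X}\le V\lambda^2/(2(1-\lambda))$ for $\lambda\in(0,1)$, then $\mathbb P[X>\sqrt{2Vs}+s]\le e^{-s}$.

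(c) The mean of $n$ draws without replacement from a population in $[-l,l]$ is more than $s$ below the population mean with probability at most $e^{-ns^2/(2l^2)}$.

(d) Every test between laws $P$ and $Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$ under one of them.

## III. Online Algorithms

We split the gradient error into an arbitrary part $b_t$ and a zero-mean part $z_t$:

$$g_t=\nabla f_t(x_{t-1})+b_t+z_t.\tag{4}$$

For example, $b_t$ may come from a learned cost and $z_t$ from sensor noise. Besides (2), we study two updates.

The *anchored* method uses $\rho(w):=(r_0^2+\|w\|^2)^{1/2}$, the mirror map $H:=\rho^3/3$, and its divergence $D$. Starting from $a_0=x_0$, it sets

$$\begin{aligned}a_t&=a_{t-1}+v_t\chi\,\frac{x_{t-1}-a_{t-1}}{\rho(x_{t-1}-a_{t-1})},\\ x_t&=\arg\min_{x\in\mathcal X_t}\big\{v_t\gamma\langle g_t,x\rangle+D(x-a_t,\,x_{t-1}-a_t)\big\}.\end{aligned}\tag{5}$$

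Its effective step size is about $\gamma/\rho(x_t-a_t)$. The anchor $a_t$ moves just fast enough to follow the drift, so the step size shrinks during faster excursions caused by noise.

The *saturated* method uses the projection $\mathrm{sat}_\Lambda$ onto the centered ball of radius $\Lambda$:

$$\begin{aligned}\Delta_t&=\mathrm{proj}_{\mathcal X_t}[x_{t-1}-\alpha g_t]-x_{t-1},\\ x_t&=\mathrm{proj}_{\mathcal X_t}[x_{t-1}+v_t\beta\,\mathrm{sat}_\Lambda(\Delta_t)].\end{aligned}\tag{6}$$

### A. Assumptions

The costs, the sets and $x_0$ are deterministic. The variables $v_t,z_t,x_t$ are adapted to a filtration $\{\mathcal F_t\}$, and $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$.

**Assumption 1.** Each $\mathcal X_t$ is non-empty, convex and compact.

**Assumption 2.** Each $f_t$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^M$, and $\|x_{*,t}-x_{*,t-1}\|\le\phi$ for some $\phi>0$.

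**Assumption 3.** The variable $v_t$ is Bernoulli($p$), with $p\in(0,1]$, and is independent of $(\mathcal F_{t-1},z_t)$.

**Assumption 4.** The vector $b_t$ is $\mathcal F_{t-1}$-measurable, and $\|b_t\|\sim\mathrm{subW}(\theta_b,\nu)$ with $\theta_b>0$.

**Assumption 5.** For some $\theta\ge1/2$, we have $\mathbb E_{t-1}z_t=0$ and $\mathbb E_{t-1}\exp((\|z_t\|/\sigma)^{1/\theta})\le2$. The case $\sigma=0$ means $z_t=0$.

Assumption 5 implies $\mathbb E_{t-1}\|z_t\|^2\le\varsigma^2:=2\theta^{2\theta}\sigma^2$.

Assumption 4 restricts only marginal laws. The model of [1] is the case $\sigma=0$, with the current error included in $\mathcal F_{t-1}$; its entrywise assumptions give Assumption 4 by [1, Lemma 1]. Assumption 3 makes explicit that $v_t$ is independent of the past, which the proof in [1] also uses.

### B. Convergence Analysis

Let $\omega:=\log\frac1{1-p}\ge p$, with $1/\omega=0$ when $p=1$. The first result concerns the algorithm and model of [1].

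**Theorem 1.** Let Assumptions 1–4 hold with $z_t=0$. Let $\alpha\in(0,2/L)$ and $\zeta:=\max\{|1-\alpha\mu|,|1-\alpha L|\}$. For $\delta\in(0,1)$, put $\bar\ell:=\log(3/\delta)$. For each $t$, with probability at least $1-\delta$, update (2) satisfies

$$d_t\le\zeta^{(pt-\sqrt{2pt\bar\ell})_+}d_0+\frac{\phi}{p(1-\zeta)}+\frac\phi\omega\Big(\sqrt{\frac{2\bar\ell}{1-\zeta^2}}+\bar\ell\Big)+\frac{e\alpha\nu}{1-\zeta}\,\bar\ell^{\,\theta_b}.\tag{7}$$

For $\alpha=1/L$, the last three terms total at most $2\kappa\phi/p+\frac32\phi\bar\ell/\omega+e\nu\bar\ell^{\theta_b}/\mu$. Thus $\kappa$ and $\log(1/\delta)$ add, whereas in (3) they multiply. The transient in (7) decays exponentially, while the function in (3) satisfies $\eta(t)\ge(1-p)/\sqrt t$ (take $k=t$ in its definition in [1]).

For the general model, let $\delta\in(0,1/16]$ and $\ell:=\log(1/\delta)$. Define

$$\boxed{\ \mathcal R(\delta):=\frac{\kappa\phi}{p}+\frac{\phi\ell}{\omega}+\frac\nu\mu\ell^{\theta_b}+\Big(\frac{\sigma^2\phi\ell}{\mu^2p}\Big)^{\frac13}+\Big(\frac\sigma\mu\Big(\frac{\phi\ell}p\Big)^{\theta}\kappa^{\frac{(\theta-1)_+}2}\Big)^{\frac1{1+\theta}}\ }\tag{8}$$

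and call the five terms $\mathcal R_1,\dots,\mathcal R_5$. With $h:=96\phi/p$, the parameters of (5) are

$$\chi=48h,\qquad\gamma=13\chi/\mu,\qquad r_0=2\gamma L+2(\gamma\varsigma^2/\mu)^{1/3}.\tag{9}$$

They do not depend on $\delta$, $t$, $\nu$ or $\theta_b$. Given $r>0$, the parameters of (6) are

$$J=\frac{12\varsigma^2}{\mu^2r^2},\quad K=\kappa+J,\quad\alpha=\frac1{\mu K},\quad\beta=\frac{8Kh}r,\quad\Lambda=\frac{r(\sqrt\kappa+J)}K.\tag{10}$$

**Theorem 2.** Let Assumptions 1–5 hold. There are constants $C,C_\star$, depending only on $(\theta,\theta_b)$, such that for each $t$ and each $\delta\in(0,1/16]$,

$$\mathbb P\big[d_t>C\mathcal R(\delta)+8(d_0-\phi t)_+\big]\le\delta$$

in both of the following cases:

*(i)* $\theta\le1$, and the iterates follow (5) with (9);

*(ii)* $\theta\ge1/2$ is arbitrary, and the iterates follow (6) with (10) and $r=C_\star\mathcal R(\delta)$.

To illustrate (i), take $p=1$ and $\nu=0$. As $\delta\to0$, the radius of the single algorithm (5) grows like $\ell^{\theta/(1+\theta)}$. The tracking error therefore has lighter tails than the noise. For sub-Gaussian noise the growth is $\ell^{1/3}$, compared with $\ell^{1/2}$ in [7] and $\ell$ in (3).

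No fixed step size in (2) has this property. Assumption 5 allows the last error to equal $\pm\sigma\log^\theta(1/(4\delta))\mathsf e_1$, each with probability $2\delta$, and zero otherwise. When the constraints are inactive, this forces a radius of order at least $\alpha\sigma\ell^\theta$.

## IV. Optimality of the Tracking Radius

A *policy* knows all parameters and constraint sets. It chooses $x_t$ as a measurable function of a private random seed and of $\{(v_i,v_ig_i)\}_{i\le t}$. It has no other information about the costs.

**Theorem 3.** Let $\kappa\ge2$, $M\ge100\kappa$, $\delta\in(0,1/16]$ and $t\ge\mathcal R(\delta)/\phi$. For every policy there is an instance satisfying Assumptions 1–5, with $x_0=x_{*,0}$ and a fixed ball as constraint set, on which
$$\mathbb P[d_t\ge c\,\mathcal R(\delta)]>\delta.$$
The constant $c>0$ depends only on $(\theta,\theta_b)$.

Theorems 2 and 3 identify (8) as the minimax radius in this range, uniformly in $\mu,L,\phi,p,\nu,\sigma$ and $\delta$. Taking $\sigma=0$ shows that no policy improves the order of the steady-state part of (7) with $\alpha=1/L$.

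The radius changes form at $\theta=1$. Take $p=1/2$, $\nu=0$, $\ell\ge\kappa$ and $\sigma/\mu=\phi\ell$. The first four terms of (8) are then $O(\phi\ell)$, and so is $\mathcal R_5$ if $\theta\le1$. If $\theta>1$, then $\mathcal R_5$ has order $\phi\ell\,\kappa^{(\theta-1)/(2\theta+2)}$. Hence no form of clipping or robust estimation recovers the sub-Gaussian radius for ill-conditioned problems.

## V. Conclusions

We determined the minimax high-probability tracking radius under sub-Weibull errors and Bernoulli updates, and gave recursive methods that attain it. The new methods require knowledge of the problem parameters, and neither their constants nor their transients have been optimized. We do not settle the radius when $M\ll\kappa$, or whether one policy can be optimal for all $\delta$ when $\theta>1$ and $\sigma>0$.

## Appendix

Auxiliary symbols are local to each proof.

### A. Proof of Theorem 1

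Proposition 1(a) gives $d_i\le\zeta^{v_i}(d_{i-1}+\phi)+v_i\alpha\|b_i\|$. Put $N_i:=v_i+\dots+v_t$, $N_{t+1}:=0$ and $\pi_i:=(1-\zeta)v_i\zeta^{N_{i+1}}$. Then
$$d_t\le\zeta^{N_1}d_0+\phi\sum_{i=1}^t\zeta^{N_i}+\frac\alpha{1-\zeta}\sum_{i=1}^t\pi_i\|b_i\|.$$
We bound each term with failure probability $e^{-\bar\ell}=\delta/3$. Proposition 3(a) handles the first.

For the second, read the arrivals backwards from $t$, extending them to an infinite i.i.d. sequence. Then $\sum_i\zeta^{N_i}\le\sum_{j\ge0}\zeta^jG_j$, where the gaps $G_j$ are independent geometric variables with mean $1/p$. For $p=1$ this is the required bound.

For $p<1$, write $G_j=\lceil E_j/\omega\rceil$ with $E_j$ standard exponential. By memorylessness, $\omega(G_j-1/p)=\mathbb E[E_j-1\,|\,G_j]$. For $\lambda\in(0,1)$, Jensen's inequality gives
$$\log\mathbb E\exp\Big(\lambda\omega\sum_j\zeta^j(G_j-1/p)\Big)\le\sum_j\big(-\lambda\zeta^j-\log(1-\lambda\zeta^j)\big)\le\frac{\lambda^2}{2(1-\zeta^2)(1-\lambda)}.$$
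Proposition 3(b) now applies.

For the third, $\sum_i\pi_i\le1$, and $\pi_i$ is independent of $b_i$. Hence, for $k\ge1$,
$$\mathbb E\Big(\sum_i\pi_i\|b_i\|\Big)^k\le\sum_i\mathbb E\pi_i\,\mathbb E\|b_i\|^k\le(\nu k^{\theta_b})^k.$$
Markov's inequality with $k=\bar\ell>1$ completes the proof. ∎

### B. Proof of Theorem 2

Both parts reduce to one lemma. Put $\bar\phi:=4\phi$, so that $ph=24\bar\phi$.

**Lemma 1.** Fix $A\ge1$, $r>0$ and $\tau\in(0,\infty]$. If $\theta>1$, assume $\tau\le A(\sqrt\kappa\mu r+\sigma^2/(\mu r))$. Let $\Phi_i\ge0$ be adapted. Suppose that, for each $i$ and each $\mathcal F_{i-1}$-measurable $R\ge\max\{\Phi_{i-1}+\bar\phi,r\}$,

$$\Phi_i\le R+v_i(-h+Y_i-\mathbb E_{i-1}Y_i+B_i),\tag{11}$$

where $Y_i$ is determined by $(\mathcal F_{i-1},z_i)$ and
$$|Y_i|\le\frac{Ah}{\mu r}\min\{\|z_i\|,\tau\},\qquad B_i=Ah\frac{\|b_i\|^2}{\mu^2r^2}\mathbf 1\{A\|b_i\|>\mu R\}.$$
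There is $C_\star=C_\star(A,\theta,\theta_b)$ such that $r\ge C_\star\mathcal R(\delta)$ implies
$$\mathbb P[\Phi_t>4r+(\Phi_0-\bar\phi t)_+]\le\delta\quad\text{for all }t.$$

*Proof.* Fix $t$ and define the moving boundary $\Gamma_i:=r+(\Phi_0-\bar\phi t)_++\bar\phi(t-i)$, so that $\Gamma_0\ge\Phi_0$. Apply (11) with $R_i:=\max\{\Phi_{i-1},\Gamma_{i-1}\}+\bar\phi$. Set
$$X_i:=2\bar\phi+v_i(Y_i-\mathbb E_{i-1}Y_i-h),\qquad W_0:=0,\qquad W_i:=(W_{i-1}+X_i)_+.$$
Since $\Phi_i-\Gamma_i\le(\Phi_{i-1}-\Gamma_{i-1})_++X_i+v_iB_i$, induction gives

$$\Phi_t\le\Gamma_t+W_t+\sum_{i\le t}v_iB_i.\tag{12}$$

*Step 1: arbitrary errors.* For $k:=3\ell\ge4$, we have $B_i\le h(A\|b_i\|/(\mu r))^k(r/R_i)^2$. Also $R_i\ge r+\bar\phi(t-i+1)$, and $\sum_{j\ge1}(1+j\bar\phi/r)^{-2}\le r/\bar\phi$. Therefore
$$\mathbb E\sum_iv_iB_i\le24r\big(A\nu k^{\theta_b}/(\mu r)\big)^k\le24r\delta^3,$$
where the last step uses $r\ge C_\star\mathcal R_3$. The sum thus exceeds $r$ with probability at most $\delta/2$.

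*Step 2: zero-mean errors.* With $\lambda:=3\ell/r$, we claim that

$$\log\mathbb E_{i-1}e^{\lambda(Y_i-\mathbb E_{i-1}Y_i)}\le\lambda h/2.\tag{13}$$

We may assume $\sigma>0$. Put $Z:=\|z_i\|/\sigma$, $s:=\mu r/\sigma$ and $u:=A\lambda h/s$, so that $\lambda|Y_i|\le u\min\{Z,\tau/\sigma\}$. Let $\bar\theta:=1-1/\theta$ and $\epsilon:=288A/C_\star$. The inequalities $r\ge C_\star\mathcal R_4$ and $r\ge C_\star\mathcal R_5$ give
$$u\le\epsilon s,\qquad u\le\epsilon s^{-\bar\theta}\kappa^{-\bar\theta_+/2}.$$

If $\theta>1$, these imply $u\le\epsilon\min\{s,1\}\le\epsilon s^{\bar\theta}$. Hence, for large $C_\star$,
$$\lambda|Y_i|\le u(\tau/\sigma)^{\bar\theta}Z^{1/\theta}\le2A\epsilon Z^{1/\theta}\le Z^{1/\theta}/2.$$
If $\theta\le1$ and $u\le1/2$, then $\lambda|Y_i|\le(1+Z^{1/\theta})/2$. This covers $\theta=1$, where $u\le\epsilon$. In both cases the left side of (13) is at most
$$\mathbb E_{i-1}[e^{\lambda Y_i}-1-\lambda Y_i]\le\tfrac12u^2\,\mathbb E_{i-1}\big[Z^2e^{(1+Z^{1/\theta})/2}\big]\le Cu^2\le C\epsilon us.$$

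If $\theta<1$ and $u>1/2$, Young's inequality gives $uZ\le Z^{1/\theta}+u^{1/(1-\theta)}$. The left side of (13) is then at most
$$\log2+u^{1/(1-\theta)}+u\,\mathbb E_{i-1}Z\le Cu^{1/(1-\theta)}\le C\epsilon^{\theta/(1-\theta)}us.$$
Since $us=A\lambda h$, (13) follows for large $C_\star$.

*Step 3: missing updates.* Let $y:=\lambda\bar\phi$. Then $y\le\omega/6$, because $r\ge C_\star\mathcal R_2$. We claim that $1-p+pe^{-12y/p}\le e^{-3y}$. This is immediate for $p=1$. Otherwise, the logarithm of the left side is convex in $y$ and vanishes at zero, so it suffices to check $y=\omega/6$. With $q:=1-p$, the bound $q^{1/p}\le\min\{q,1/e\}$ gives
$$q+pq^{2/p}\le q(1+p/e)\le\sqrt q,$$
as required. By (13), we obtain $\mathbb E_{i-1}e^{\lambda X_i}\le e^{-y}$. Also $\mathbb E_{i-1}\lambda X_i=-22y$.

The function $\psi(w):=e^w-w$ satisfies $\psi(w_+)\le\psi(w)$ and $\psi(w)\ge e^w/2$. Consequently
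$$\mathbb E_{i-1}\psi(\lambda W_i)\le e^{-y}\psi(\lambda W_{i-1})+22y,$$
and so $\mathbb E\psi(\lambda W_t)\le22y/(1-e^{-y})\le22e^y$. Since $\bar\phi\le r$,
$$\mathbb P[W_t>2r]\le44e^{y-2\lambda r}\le44\delta^3\le\delta/2.$$
Combining this with Step 1 and (12) proves the lemma. ∎

**Proof of (i).** The function $\rho$ is 1-Lipschitz, $\nabla H(w)=\rho w$, and $\nabla^2H(w)=\rho I+ww^\top/\rho$. The Hessian lies between $\rho I$ and $2\rho I$, and differentiating it shows that it is 4-Lipschitz.

Define $V(w,w_*):=D(w_*,w)+H(w_*)$. Write $\rho=\rho(w)$, $\rho_*=\rho(w_*)$ and $d=\|w-w_*\|$. Then

$$\tfrac18(\rho^3+\rho_*^3)\le V\le(\rho_*+d)^3.\tag{14}$$

The upper bound follows from $D(w_*,w)\le(\rho_*+d)d^2$. For the lower bound, $r_0^2+\langle w,w_*\rangle\le\rho\rho_*$ gives $V\ge\frac23(\rho^3+\rho_*^3)-\rho^2\rho_*$, and AM–GM gives $\rho^2\rho_*\le\frac{2^{2/3}}3(\rho^3+\rho_*^3)$.

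By (14), $\rho,\rho_*\le2V^{1/3}$ and $d\le4V^{1/3}$. Since $\|\nabla_{w_*}V\|\le2\rho_*^2+\rho^2$, the function $V^{1/3}$ is 4-Lipschitz in $w_*$. Set
$$\Phi_t:=V(x_t-a_t,\,x_{*,t}-a_t)^{1/3}.$$
We verify (11) with $\tau=\infty$ for *every* $r\ge8r_0$.

Let $w=x_{t-1}-a_{t-1}$ and $w_*=x_{*,t}-a_{t-1}$. For $R$ as in Lemma 1, the Lipschitz bound gives $V\le R^3$, and hence $d\le4R$. If $v_t=0$, Proposition 1(b) gives $\Phi_t\le R$. Suppose now that $v_t=1$.

The anchor step subtracts $\chi w/\rho$ from both arguments of $V$. This increases $D$ by at most $2\chi d^2$, by the Lipschitz bound on the Hessian. We have $\langle w_*,w/\rho\rangle\ge\rho-r_0-d\ge\rho_*-r_0-2d$ and $\chi\le r_0/2$. Taylor's formula therefore bounds the change in $H(w_*)$ by
$$-\chi\rho_*(\rho_*-r_0-2d)+\chi^2(\rho_*+\chi)\le-\chi\rho_*(\rho_*-2r_0-2d).$$
The total change in $V$ is thus at most $\chi(-\rho_*^2/2+6d^2+4r_0^2)$.

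For the gradient step, smoothness, strong convexity and optimality of $x_{*,t}$ give
$$\langle\nabla f_t(x_{t-1}),x_{*,t}-x_t\rangle\le\tfrac L2\|x_t-x_{t-1}\|^2-\tfrac\mu2d^2-\tfrac\mu2d_t^2.$$
Apply Proposition 1(b), using that $H$ is $r_0$-strongly convex, $\gamma L\le r_0/2$, and $\|b_t\|d_t\le\mu d_t^2/2+\|b_t\|^2/(2\mu)$. Together with the anchor step, this yields
$$\Phi_t^3\le V-\tfrac\chi2(\rho_*^2+d^2)+4\chi r_0^2+7\chi\|b_t\|^2/\mu^2+N,$$
where $N:=\gamma\langle z_t,x_{*,t}-x_t\rangle-\frac{r_0}4\|x_t-x_{t-1}\|^2$.

By (14) and $R\ge\chi$, the first two terms total at most $V-\chi V^{2/3}/4\le R^3-\chi R^2/4$. The third is at most $\chi R^2/16$, and so is the fourth unless $11\|b_t\|>\mu R$. Taking $A=2496$ in the definition of $B_t$, we get

$$\Phi_t^3\le R^3+3R^2(R'-R)+N,\qquad R':=R-2h+B_t\ge R/2.\tag{15}$$

We bound $N$ in two ways. First,
$$N\le\Xi:=\gamma\langle z_t,x_{*,t}-x_{t-1}\rangle+\gamma^2\|z_t\|^2/r_0,$$
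so concavity of the cube root gives $\Phi_t\le R'+\Xi/(3R^2)$. Second, $N\le4\gamma\|z_t\|\Phi_t$, so (15) gives $\Phi_t^3\le R'^3+4\gamma\|z_t\|\Phi_t$. It follows that $\Phi_t^2\le R'^2+4\gamma\|z_t\|$, and hence $\Phi_t\le R'+4\gamma\|z_t\|/R$.

Let $Y_t:=\min\{\Xi/(3R^2),\,4\gamma\|z_t\|/R\}$. Then $\Phi_t\le R'+Y_t$. Since $\Xi\ge-4\gamma R\|z_t\|$, we have $|Y_t|\le4\gamma\|z_t\|/r=Ah\|z_t\|/(\mu r)$. By (9), $\mathbb E_{t-1}Y_t\le\gamma^2\varsigma^2/(3r_0R^2)\le h$. This proves (11).

For any $\delta$, apply Lemma 1 with $r=\max\{8r_0,C_\star\mathcal R(\delta)\}$. The result follows from $r_0\le C\mathcal R(\delta)$, $d_t\le4\Phi_t$ and $\Phi_0\le r_0+2d_0$. ∎

**Proof of (ii).** Take $\Phi_t:=d_t$. For large $C_\star$, the terms $\mathcal R_1$ and $\mathcal R_4$ ensure $\beta\le1/2$. Also $\alpha\le1/L$ and $r/\sqrt K\le\Lambda\le r$. Put $u:=x_{t-1}-x_{*,t}$, so that $\|u\|\le R$. If $v_t=0$, then $d_t\le R$.

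Let $\Delta(\varepsilon)$ be the value of $\Delta_t$ when the gradient error is $\varepsilon$, and define
$$s(\varepsilon):=\frac{\Lambda}{\max\{\Lambda,\|\Delta(\varepsilon)\|\}},\qquad\Psi(\varepsilon):=\|u+\beta s(\varepsilon)\Delta(\varepsilon)\|.$$
The function $s$ is $(\alpha/\Lambda)$-Lipschitz. The function $\Psi$ is Lipschitz with constant $\alpha\beta=8h/(\mu r)$ and has oscillation at most $2\beta\Lambda$. With $b':=b_t\mathbf 1\{\|b_t\|\le\mu R/2\}$ and $A\ge16$, it follows that on $\{v_t=1\}$,
$$d_t\le\Psi(b_t+z_t)\le\Psi(b'+z_t)+B_t.$$

Let $q:=u-\alpha(\nabla f_t(x_{t-1})-\nabla f_t(x_{*,t})+b')$, and evaluate $\Delta,s,\Psi$ at $b'+z_t$. By Proposition 1(a), $\|q\|\le(1-\frac1{2K})R$ and $\|u+\Delta\|\le\|q-\alpha z_t\|$. Therefore
$$\begin{aligned}\Psi^2&=(1-\beta s)\|u\|^2+\beta s\|u+\Delta\|^2-\beta s(1-\beta s)\|\Delta\|^2\\&\le R^2-\tfrac{\beta s}2\big(R^2/K+\|\Delta\|^2\big)-2\alpha\beta s\langle q,z_t\rangle+\alpha^2\beta\|z_t\|^2.\end{aligned}$$

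We have $s(R^2/K+\|\Delta\|^2)\ge rR/K$. This is clear when $s=1$, and otherwise the left side is at least $2\Lambda R/\sqrt K$. Since $s(b')\langle q,z_t\rangle$ has conditional mean zero, $|\mathbb E_{t-1}[s\langle q,z_t\rangle]|\le\alpha R\varsigma^2/\Lambda$. Finally, $\alpha^2\varsigma^2/\Lambda\le r/(12K)$ by (10). Hence
$$\mathbb E_{t-1}\Psi^2\le R^2-\frac{\beta rR}{2K}+\frac{3\alpha^2\beta\varsigma^2R}\Lambda\le R^2-2hR,$$
and so $\mathbb E_{t-1}\Psi\le R-h$.

Thus (11) holds with $Y_t:=\Psi(b'+z_t)-\Psi(b')$, with $\tau:=2\Lambda/\alpha=2\sqrt\kappa\mu r+24\varsigma^2/(\mu r)$, and with $A$ depending only on $\theta$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 3

The term $\mathcal R_5$ relies on the following family. Its members have separated minimizers, yet at any given point only a bounded number of them, on average, disagree with a reference gradient.

**Lemma 2.** There are absolute constants $C_0,C_1\ge2$ with the following property. For each $m=2^n\le M$, $n\ge1$, there are random functions $F_0,\dots,F_m$, each 1-strongly convex and $C_0m^2$-smooth, such that:

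(a) $F_j$ is minimized at $\mathsf e_j$ for $j\ge1$;

(b) $\|\nabla F_j-\nabla F_0\|\le40m$ everywhere;

(c) $\mathbb E\,\#\{j:\nabla F_j(x)\ne\nabla F_0(x)\}\le C_1$ for every $x$.

*Proof.* Let $\xi_1,\dots,\xi_m$ be independent standard exponentials with maximum $\xi^*$. For $0\le l\le n$, let $I_l$ index the $2^l$ largest of them. Put $c_l:=9+1/(l+1)$ and $\epsilon_l:=(c_l-c_{l+1})/8$. Write $y:=mx$, and let $\bar y_l$ be the mean of $y_i$ over $I_l$. The family $\mathcal A_0$ consists of these affine pieces:

- $\pm20y_i+\xi_i-\xi^*$ for $i\le m$, with width 1, *attached* to $i$;
- $T_l:=c_l\bar y_l$ for $l\le n$, with width $\epsilon_l$, attached to every $i\in I_l$;
- $8(1-\sum_{i\le m}x_i)$, with width 1, attached to no index.

To form $\mathcal A_j$, delete the pieces attached to $j$ and add $2-x_j$ with width 1. Set $F_j:=\frac12\|x\|^2+\mathrm{smax}_{\mathcal A_j}$.

By Proposition 2, the smoothness constant is at most $2+800m^2+64m+100m^2\sum_l2^{-l}/\epsilon_l\le C_0m^2$. Every piece has gradient norm at most $20m$, which gives (b). At $\mathsf e_j$, the added piece equals 1 and the other pieces of $\mathcal A_j$ are nonpositive. The added piece therefore has weight one, which gives (a).

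For (c), fix $x$ and let $\eta$ be the level of $\mathcal A_0$. Then $\eta\ge3$: use $T_n$ if $\sum_{i\le m}x_i\ge1/2$, and the unattached piece otherwise. Call a piece *active* if it exceeds $\eta$. The gradients of $F_j$ and $F_0$ agree unless $2-x_j>\eta$ or $j$ is attached to an active piece. We count such indices in three groups.

First, $2-x_j>\eta$ forces $x_j<-1$. Since $\eta\ge20m|x_j|-\xi^*-1$, it also forces $\xi^*>16m$. The expected count is at most $m^2e^{-16m}\le1$.

Second, a single-coordinate piece attached to $i$ is active only if $20|y_i|+\xi_i$ is within 1 of the largest such value. For all real $s$, $\mathbb P[\xi_i>s-1]\le e\,\mathbb P[\xi_i>s]$. This event is thus at most $e$ times as likely as $i$ being the maximizer, and the expected count is at most $e$.

Third, consider $T_l$ with $l\ge1$. The gap $G_l:=\xi^*-\min_{i\in I_l}\xi_i$ is distributed as the maximum of $2^l-1$ standard exponentials, so $\mathbb P[G_l>3l]\le2^le^{-3l}$. Suppose that $G_l\le3l$ and $T_l$ is active. With $y^*:=\max_{i\in I_l}|y_i|$,
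$$10y^*\ge T_l>\eta\ge20y^*-3l-1,$$
so $y^*\le l$. Moreover, $\bar y_l>3/10$ and $T_l>T_{l-1}-\epsilon_{l-1}$. Hence
$$c_{l-1}(\bar y_l-\bar y_{l-1})>8\epsilon_{l-1}\bar y_l-\epsilon_{l-1}>\epsilon_{l-1}.$$
Given $I_l$, the set $I_{l-1}$ is a uniformly random half of it. By Proposition 3(c), these two conclusions hold together with probability at most $\exp(-2^l\epsilon_{l-1}^2/(400l^2))$. Including $T_0$, the expected count is at most
$$1+\sum_{l\ge1}2^l\Big(2^le^{-3l}+e^{-2^l\epsilon_{l-1}^2/(400l^2)}\Big)<\infty.\qquad∎$$

**Common setup.** The constraint set is the centered ball of radius $2\phi t$, and $x_0=0$. Before the last $k$ steps, the cost is $\frac\mu2\|x\|^2$. Renumber those steps as $i=1,\dots,k$ and put $r_i:=ir/k$, where $r\le k\phi$. Errors are zero unless specified. We may randomize the costs, because some realization has failure probability at least the average. It suffices to treat the five terms separately.

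**The term $\mathcal R_1$.** Take $k=\lfloor\kappa/p\rfloor$ and $r=k\phi$. Let $u$ be uniform on the unit sphere. Let $P_i$ be independent, uniformly random orthogonal projections of rank $n=\lceil M/\kappa\rceil$. The cost $f_i$ is quadratic, with minimizer $r_iu$ and Hessian $\mu I+(L-\mu)P_i$.

With probability at least $3/4$, there are at most $4\kappa$ arrivals in the window. Condition on such an arrival pattern and on the policy's seed. Build a subspace $W$ by adding, at each arrival, first the queried input and then the received gradient. At the end, add the final input. Throughout, $E:=W^\perp$ has dimension at least $M/2$. Write $u_E$ for the projection of $u$ onto $E$.

Given the observations, the law of $u$ is invariant under orthogonal maps fixing $W$ pointwise. Adding an input preserves this property. For the next gradient $g$ and any such map $O$, the pairs $(u,g)$ and $(Ou,Og)$ have the same conditional law. So the property also persists when $g$ is observed and added.

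Adding a vector increases $-\log\|u_E\|^2$ by $-\log\sin^2\varphi\le\cot^2\varphi$, where $\varphi$ is the angle between $u_E$ and the vector's projection onto $E$. There is no increase if that projection vanishes. For an input, invariance gives $\mathbb E\cot^2\varphi=1/(\dim E-3)$.

For a gradient at $x\in W$, condition also on $u$, and let $y$ be the unit vector along $x-r_iu$. Then
$$P_iy=By+\sqrt{B(1-B)}\,G/\|G\|,$$
where $B\sim\mathrm{Beta}(\frac n2,\frac{M-n}2)$ and $G$ is an independent standard Gaussian vector in $y^\perp$. The gradient is proportional to $T\|G\|y+G$, with
$$T:=\frac{B+1/(\kappa-1)}{\sqrt{B(1-B)}}.$$
The identities $\mathbb E\frac1B=\frac{M-2}{n-2}$ and $\mathbb E\frac B{1-B}=\frac n{M-n-2}$ give $\mathbb ET^2\le C/\kappa$. The subspace $E':=E\cap u^\perp$ lies in $y^\perp$, so
$$\mathbb E\cot^2\varphi\le2\,\mathbb E\frac{T^2\|G\|^2+\langle G,u_E/\|u_E\|\rangle^2}{\|\mathrm{proj}_{E'}G\|^2}\le2\,\frac{(M-3)\mathbb ET^2+1}{\dim E'-2}\le\frac C\kappa.$$

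Summing over at most $8\kappa+1$ additions gives $\mathbb E[-\log\|u_E\|^2]\le C$. By Markov's inequality, $\|u_E\|\ge c$ with conditional probability at least $2/3$. The final input lies in $W$, so $d_t\ge r\|u_E\|\ge c\mathcal R_1$ with probability at least $1/2$.

For each remaining term, let $r$ be $c_1$ times that term, where $c_1$ is a small constant. If $r<\phi$, the bound just proved suffices. Otherwise take $k=\lceil r/\phi\rceil\le\min\{t,2r/\phi\}$. Define $f_i^\pm(x):=\frac\mu2\|x\mp r_i\mathsf e_1\|^2$. Whenever the observations carry no information about a uniformly random sign, $d_t\ge r$ with conditional probability at least $1/2$.

**The term $\mathcal R_2$.** With probability $e^{-\omega k}\ge\sqrt\delta$, nothing arrives in the window. The failure probability is at least $\sqrt\delta/2>\delta$.

**The term $\mathcal R_3$.** On a hidden event of probability $\sqrt\delta$, drawn at time zero, set $b_i=\pm\mu r_i\mathsf e_1$ throughout the window. This cancels the sign in every gradient. For $j\ge1$ and small $c_1$,
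$$(\mathbb E\|b_i\|^j)^{1/j}\le c_1\nu\ell^{\theta_b}e^{-\ell/(2j)}\le\nu j^{\theta_b},$$
so Assumption 4 holds. The failure probability is again at least $\sqrt\delta/2$.

**Reduction for the last two terms.** Assume $\sigma>0$, and put $S:=\sigma/\mu$ and $Q:=\phi\ell/p$. If $\theta>1$ and $\kappa\ge4C_0$, let $m$ be the largest power of two with $C_0m^2\le\kappa$, and use Lemma 2. Otherwise let $m=2$, $F_0=\frac12\|x\|^2$ and $F_j=\frac12\|x-\mathsf e_j\|^2$; these also satisfy (a)–(c). In both cases, $\mathcal R_5$ is within a constant factor of
$$\mathcal R_5':=mQ\big(S/(m^2Q)\big)^{1/(1+\theta)},\qquad\text{while}\qquad\mathcal R_4=Q(S/Q)^{2/3}.$$
Since $1/(1+\theta)\le2/3$, we have $\mathcal R_4\le\mathcal R_5$ when $S\le Q$, and $\mathcal R_5'\le\mathcal R_4$ when $S\ge m^2Q$. Only the following two cases remain.

**The term $\mathcal R_4$, for $S\ge Q$.** Let $\sigma':=\sigma(\log2)^\theta/2$. Since $r\le c_1S$, we have $\mu r/\sigma'\le1/2$. Under $f^\pm$, return $g_i=\mu x_{i-1}-\sigma'\varepsilon_i\mathsf e_1$, where the $\varepsilon_i$ are independent signs with means $\pm\mu r_i/\sigma'$. The errors are centered and bounded by $2\sigma'$, so Assumption 5 holds.

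The divergence between the two observation laws is at most $4pk(\mu r/\sigma')^2\le Cc_1^3\ell\le\ell/4$. By Proposition 3(d), for one of the signs, $d_t\ge r$ with probability at least $\delta^{1/4}/4>\delta$.

**The term $\mathcal R_5'$, for $S\le m^2Q$.** Draw an independent copy $\{F^{(i)}_j\}_j$ of the family at each step, and set $f_i^j(x):=\mu r_i^2F_j^{(i)}(x/r_i)$. For $j\ge1$, these costs satisfy Assumption 2, with minimizers $r_i\mathsf e_j$. Define
$$\Delta_i^j:=\nabla f_i^0(x_{i-1})-\nabla f_i^j(x_{i-1}),\qquad Z:=40mr/S,\qquad\pi:=c_2e^{-Z^{1/\theta}}.$$
In instance $j$, let $z_i=\Delta_i^j$ with probability $\pi$, and $z_i=-\pi\Delta_i^j/(1-\pi)$ otherwise. This error is conditionally centered. Since $\|\Delta_i^j\|\le\sigma Z$, the exponential moment in Assumption 5 is at most $c_2+\exp((2\pi Z)^{1/\theta})$. This is at most 2 for a small $c_2=c_2(\theta)$, because $Ze^{-Z^{1/\theta}}$ is bounded.

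Consider the *reference run*, in which the policy receives $\nabla f_i^0(x_{i-1})$ at every arrival. Let $N_j$ count the arrivals in this run at which $\Delta_i^j\ne0$. Given the costs, arrivals and seed, the run on instance $j$ coincides with the reference run with probability at least $\pi^{N_j}$.

Each input is independent of the next copy of the family, so property (c) gives $\sum_j\mathbb EN_j\le C_1pk$. The final reference input is within $r/2$ of at most one point $r\mathsf e_j$. Choose $j$ uniformly. With probability at least $1-\frac14-\frac1m\ge\frac14$, we have $N_j\le4C_1pk/m$ and the final reference input is farther than $r/2$ from $r\mathsf e_j$. On this event,
$$N_j\log\frac1\pi\le C\ell\,\frac r{mQ}\Big(1+\Big(\frac{mr}S\Big)^{1/\theta}\Big)\le C\ell\big(c_1+c_1^{1+1/\theta}\big)\le\frac\ell4,$$
where we used $r=c_1\mathcal R_5'\le c_1mQ$. Hence $\mathbb P[d_t>r/2]\ge\delta^{1/4}/4>\delta$ for some $j$ and some realization of the costs. This completes the proof. ∎
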